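\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\def\R{{\mathbb R}}
\title{A first-order method with constant average precision for solving cubic regularization subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a first-order method for the cubic regularization subproblem (CRS) whose matrix-vector products need only a few correct bits. Jiang, Yue and Zhou showed that $O(\epsilon^{-1/2}\log(n/\delta))$ exact products give an $\epsilon$-optimal solution with probability $1-\delta$, in both the easy and the hard case. We attain this count for $\epsilon\ge n^{-2}$ using inexact products with adversarial errors. Once $1/\epsilon$ exceeds a fixed power of $\log(n/\delta)$, the average number of correct bits per product is bounded by an absolute constant. In high dimension, the total number of bits is then optimal, and it is smaller by a factor of order $\log n$ than that of any method with a fixed precision. As a consequence, the running time for a dense Hessian drops from $O(n^2\epsilon^{-1/2}\log n)$ to $O(n^2\epsilon^{-1/2}/\log(1/\epsilon))$ for $\log^{11}n\le1/\epsilon\le n^2$. No assumption is made on the spectrum beyond a norm bound.
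\end{abstract}

\section{Introduction}
The cubic regularization method \cite{NP,CGT} minimizes a smooth non-convex function through a sequence of models of the form
\begin{equation}\label{CRS}\tag{CRS}
\min_{x\in\R^n} f(x):=\frac12x^TAx+b^Tx+\frac\rho3\|x\|^3 .
\end{equation}
Here $A$ is symmetric and possibly indefinite, $\rho>0$, and $\|\cdot\|$ is the Euclidean or the operator norm. On large instances, most of the work goes into products with $A$. Throughout, $n\ge3$, $L>0$ is a known upper bound on $\|A\|$, $\lambda_1$ is the minimum eigenvalue of $A$, $x^*$ is a global minimizer, and $R=\|x^*\|$. Logarithms are to base $2$. We specify the accuracy by a number $\kappa\ge2$ and seek an objective error $\epsilon=O(LR^2/\kappa)$. Thus $\kappa$ is proportional to $1/\epsilon$, and the abstract uses the normalization $\kappa=1/\epsilon$.

Jiang, Yue and Zhou \cite[Theorem 3.4]{JYZ} solved \eqref{CRS} with $O(\epsilon^{-1/2}\log(n/\delta))$ products and failure probability $\delta$. They compute an approximate eigenpair by the Lanczos method and then apply an accelerated method to a convex surrogate. Carmon and Duchi \cite{CD18,CD20} obtained the bound $O(\sqrt\kappa\log(n/\delta))$ for a randomized Krylov method, which also covers the hard case. Related bounds appear in \cite{HK,HNKK,AABHM}, and faster rates hold when $A\succeq0$ \cite{BD}. For general $A$, the count $\sqrt\kappa\log n$ cannot be reduced in high dimension, by a theorem of Simchowitz, El Alaoui and Recht \cite{SER}.

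The bounds in \cite{JYZ,CD18,CD20} assume exact products. Much is known about relaxing this assumption for linear systems and eigenproblems. The Lanczos method for matrix functions is stable with logarithmically many bits \cite{MMS}. The noisy power method allows an error of order $n^{-1/2}$ times the spectral gap along the wanted eigenvector \cite{HP}. Inexact and variable precision Krylov methods \cite{SS,GSTT}, which are the closest to our work, start from a tolerance tied to the final accuracy and loosen it as the residual falls. Iterative refinement \cite{CH} uses low precision for corrections, subject to a restriction involving the condition number. Differential quantization \cite{LKH} transmits few bits per coordinate, but computes the gradients exactly. To our knowledge, none of these results retains the accelerated rate with an average precision independent of $n$ and $\kappa$.

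In this paper, we obtain such a guarantee for \eqref{CRS}. For an integer $p\ge1$, a \emph{$p$-bit product} of $A$ with $v$ is any vector $w$ satisfying
\begin{equation}\label{eq:oracle}
\|w-Av\|\le2^{-p}L\|v\|.
\end{equation}
The method chooses $v$ and $p$. The error is arbitrary, and may depend on the entire history and on the random choices of the method. Operations on vectors and scalars are exact. Put
\[
\ell=\log(n\kappa/\delta),\qquad \gamma=L/\kappa .
\]
We have $\ell\le3\log(n/\delta)$ for $\kappa\le n^2$. For larger $\kappa$, the earlier bounds exceed the $n$ exact products that reveal $A$.

Our main result, Theorem~\ref{thm:main}, solves \eqref{CRS} with $O(\sqrt\kappa\,\ell)$ products whose precisions add up to only
\[
O(\sqrt\kappa\,\ell+\ell^6)\ \text{bits}.
\]
For constant $\delta$ and $\log^{10}n\le\kappa\le n^{1/C}$, with $C$ an absolute constant, this total is optimal. In the same range, every method with one fixed precision needs $\Omega(\sqrt\kappa\log^2n)$ bits.

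Low precision also saves time. For a dense matrix, the methods in \cite{JYZ,CD18,CD20} take $O(n^2\sqrt\kappa\log n)$ operations. Theorem~\ref{thm:dense} reduces this to
\[
O(n^2\sqrt\kappa/\log\kappa)\qquad\text{for }\log^{11}n\le\kappa\le n^2,
\]
including all preprocessing. This saves a factor $\log n\log\kappa$, and the whole solve costs less than $\sqrt\kappa$ ordinary products. Direct methods based on fast matrix multiplication are preferable for very large $\kappa$. With the recently announced exponent $9/4$ \cite{OAI}, our bound remains the smaller one up to $\kappa=n^{1/2}$.

The proof rests on two properties of Nesterov's iteration \cite{Nes} on a quadratic. First, although errors accumulate in the iterates, they do not accumulate in the fifth differences of the iterates. Second, over a long window these differences stay close to a subspace of logarithmic dimension. We multiply accurately along a few directions, and handle the small remainders in low precision.

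Several ingredients come from earlier work. Reusing stored products by projection goes back at least to Fischer \cite{Fis}, and our dyadic summation adapts the binary tree mechanism of \cite{DNPR,CSS}. Shifting by an approximate eigenvalue and correcting along its eigenvector follows \cite{MS,HNKK,JYZ}, while bisection on the multiplier was used in \cite{AABHM}. The fast dense products adapt the table methods of Liberty and Zucker \cite{LZ} and Williams \cite{Wil}. Our contribution is the low-precision implementation in Theorem~\ref{thm:sim} and its consequences.

Section 2 develops this implementation. Section 3 applies it to \eqref{CRS} and proves the main theorem. Section 4 bounds the running time for dense matrices, and Section 5 concludes. The lower bounds are in Appendix A.

\section{Reformulation of the accelerated iteration}
Let $0\preceq B\preceq I$, $\|g\|=1$ and $\beta\in[0,1]$. Products with $B$ are understood as in \eqref{eq:oracle} with $L=1$. All sequences vanish at indices $k\le0$, and $\Delta a_k=a_k-a_{k-1}$. We consider the iteration
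\begin{equation}\label{eq:iter}
x_1=g,\qquad v_k=(1+\beta)x_k-\beta x_{k-1},\qquad x_{k+1}=(I-B)v_k .
\end{equation}
Its solution is $x_k=G_k(B)g$ and $v_k=H_k(B)g$, where
\[
G_1=1,\qquad H_k=(1+\beta)G_k-\beta G_{k-1},\qquad G_{k+1}(t)=(1-t)H_k(t)\quad(k\ge1).
\]
We begin by bounding the differences of these polynomials.

\begin{lem}\label{lem:diff}
For $t\in[0,1]$ and $k\ge0$, we have $|G_k(t)|\le k$. Moreover,
\begin{equation}\label{eq:diff}
|\Delta^jG_{k+j}(t)|\le2k(j/k)^{j/2}\quad(2\le j\le k),
\qquad
\sum_{k\ge1}\max_{t\in[0,1]}|\Delta^5H_k(t)|\le4800 .
\end{equation}
\end{lem}
\begin{proof}
Let $z_\pm$ be the roots of
\[
\chi_t(z)=z^2-(1-t)\big((1+\beta)z-\beta\big).
\]
They lie in the disc $D=\{z:|z|^2\le\operatorname{Re}z\}$. Indeed, non-real roots satisfy $|z_\pm|^2=\beta(1-t)\le\frac{1+\beta}2(1-t)=\operatorname{Re}z_\pm$. Real roots have a non-negative product, a sum in $[0,2]$, and $(1-z_+)(1-z_-)=t\ge0$, so they lie in $[0,1]$. The recurrence gives
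\begin{equation}\label{eq:roots}
G_k(t)=\sum_{i=0}^{k-1}z_+^iz_-^{k-1-i},
\end{equation}
and hence $|G_k(t)|\le k$.

By \eqref{eq:roots}, $\Delta^jG_{k+j}(t)$ is the divided difference of $z^k(z-1)^j$ at $z_+,z_-$. Since $D$ is convex, its modulus is at most the maximum modulus of the derivative on $D$. On $D$ we have $|z|^2\le1-|1-z|^2\le e^{-|1-z|^2}$, which implies $|z|^a|1-z|^c\le(c/(ea))^{c/2}$ for $a,c>0$. For $2\le j\le k$, the derivative is therefore at most
\[
k(j/k)^{j/2}+j(j/k)^{(j-1)/2}\le2k(j/k)^{j/2}
\]
in modulus. Using $|\Delta^5G_k|\le32k$ for $k\le9$, we obtain
\[
\sum_{k\ge1}\max_{[0,1]}|\Delta^5G_k|\le1440+112\sum_{k\ge5}k^{-3/2}\le1600 .
\]
Passing from $G_k$ to $H_k$ costs a factor of at most $3$.
\end{proof}

Fix an integer $T\ge2$ and a tolerance $\xi\in(0,1]$, and let $\Lambda=\log(T/\xi)$. A \emph{window} is a set of indices $\{k:a^2\le k<(a+1)^2\}$, where $a$ is an integer with $1\le a\le\sqrt T$.

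\begin{lem}\label{lem:rank}
For each window, there is a subspace of dimension at most $126+\lceil\Lambda\rceil$ that is within distance $\xi$ of $\Delta^5H_k(B)g$ for every $k$ in the window.
\end{lem}
\begin{proof}
Let $J=120+\lceil\Lambda\rceil$. Take the span of the vectors $G_{a^2-i}(B)g$ for $1\le i\le6$ and $\Delta^jG_{a^2+j}(B)g$ for $0\le j<J$. For $0\le i\le2a$, Newton's formula reads
\[
G_{a^2+i}=\sum_{j=0}^i\binom ij\Delta^jG_{a^2+j}.
\]
If a term with $j\ge J$ occurs, then $a\ge60$ and $j\le2a\le a^2$. By \eqref{eq:diff}, this term is bounded on $[0,1]$ by
\[
(2ea/j)^j\cdot2a^2(j/a^2)^{j/2}=2a^2(2e/\sqrt j)^j\le2T\,2^{-j}.
\]
Thus $G_k(B)g$ is within $4T2^{-J}\le\xi/96$ of the subspace for $a^2-6\le k<(a+1)^2$. Finally, $\Delta^5H_k$ is a combination of $G_{k-6},\dots,G_k$ whose coefficients have absolute sum at most $96$.
\end{proof}

This subspace is unknown, and we only see perturbed vectors near it. A volume argument shows that a greedy basis is nevertheless small.

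\begin{lem}\label{lem:vol}
Let $u_1,\dots,u_M$ have norm at most $U$ and lie within $\sigma/4$ of a subspace of dimension at most $d$. If each $u_i$ has distance greater than $\sigma>0$ from the span of its predecessors, then $M\le2d+d\log(MU^2/\sigma^2)$.
\end{lem}
\begin{proof}
Since $U>\sigma$, we may assume $M>2d$. The Gram matrix $\Gamma$ has determinant greater than $\sigma^{2M}$. Projecting onto the subspace and its orthogonal complement gives $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1,\Gamma_2\succeq0$, $\operatorname{rank}\Gamma_1\le d$ and $\operatorname{tr}\Gamma_2\le M\sigma^2/16$. By Weyl's inequality, the smallest $M-d$ eigenvalues of $\Gamma$ sum to at most $\operatorname{tr}\Gamma_2\le(M-d)\sigma^2/8$. Each of the others is at most $MU^2$. The arithmetic-geometric mean inequality yields
\[
\sigma^{2M}<(MU^2)^d(\sigma^2/8)^{M-d}.
\]
Taking logarithms proves the claim.
\end{proof}

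Let $h(k)$ be the largest power of $2$ dividing $k$, and let $I_k=\{k-h(k)+1,\dots,k\}$. Let $C(k)$ consist of $k$ and the positive integers obtained from it by repeating the map $j\mapsto j-h(j)$. This map deletes the last binary one. Hence the sets $I_j$, $j\in C(k)$, partition $\{1,\dots,k\}$, their sizes are distinct powers of $2$, and $k-j<h(j)$ for $j\in C(k)$.

Algorithm~\ref{alg:sim} assembles an approximation $w_k$ of $Bv_k$ from the fifth differences of $v_k$. It uses \emph{fine} products for a greedy orthonormal basis $Q$, and \emph{coarse} products for weighted sums of the remainders.

\begin{algorithm}[ht]
\caption{Iteration \eqref{eq:iter} with variable precision}\label{alg:sim}
\begin{algorithmic}[1]
\Require $B$, $g$, $\beta$, $T$, $\xi$
\State set $x_1=g$, $\sigma=2^{15}\xi$ and $P=14+\lceil\log(T^6/\xi)\rceil$
\For{$k=1,\dots,T-1$}
\State set $v_k=(1+\beta)x_k-\beta x_{k-1}$ and $u_k=\Delta^5v_k$
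\State if $k$ is a perfect square, reset $Q$ and $Y$ to empty matrices
\If{$\|(I-QQ^T)u_k\|>\sigma$}
\State normalize $(I-QQ^T)u_k$ to a unit vector $q$
\State append $q$ to $Q$, and a $P$-bit product of $B$ with $q$ to $Y$ \Comment{fine}
\EndIf
\State set $r_k=(I-QQ^T)u_k$ and $y_k=YQ^Tu_k$
\For{$a=0,\dots,4$}
\State set $m_{k,a}=\sum_{i\in I_k}\binom{k-i}{a}r_i$
\State get a $(21+6\log h(k))$-bit product $\hat m_{k,a}$ of $B$ with $m_{k,a}$ \Comment{coarse}
\EndFor
\State set $w_k=\sum_{i=1}^k\binom{k-i+4}{4}y_i+\sum_{j\in C(k)}\sum_{a=0}^4\binom{k-j+4}{4-a}\hat m_{j,a}$
\State set $x_{k+1}=v_k-w_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:sim}
For all admissible errors in the products, Algorithm~\ref{alg:sim} satisfies
\[
\|x_k-G_k(B)g\|\le T^2\xi\qquad(1\le k\le T).
\]
It uses at most $6T$ products, each with $O(\Lambda)$ bits. Only $O(\sqrt T\Lambda^2)$ of them are fine. For every $p$, only $O(2^{-p/6}T)$ coarse products have $p$ or more bits. The remaining work is $O(nT\Lambda^2)$ operations.
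\end{thm}
\begin{proof}
Let $e_k=Bv_k-w_k$, so that $x_{k+1}=(I-B)v_k+e_k$. By linearity,
\begin{equation}\label{eq:duh}
x_k=G_k(B)g+\sum_{i=1}^{k-1}G_{k-i}(B)e_i,\qquad
u_k=\Delta^5H_k(B)g+\sum_{i=1}^{k-1}\Delta^5H_{k-i}(B)e_i .
\end{equation}
We show by induction that $\|e_k\|\le\xi$. Suppose that this holds before step $k$. Then \eqref{eq:diff} and \eqref{eq:duh} give $\|u_i\|\le4800$ for $i\le k$. Also, $\|r_i\|\le\sigma$ by construction. Inverting $\Delta^5$ and applying Vandermonde's identity, we get
\[
v_k=\sum_{i=1}^k\binom{k-i+4}4u_i
=\sum_{i=1}^k\binom{k-i+4}4(u_i-r_i)+\sum_{j\in C(k)}\sum_{a=0}^4\binom{k-j+4}{4-a}m_{j,a}.
\]
We compare $B$ times this expression with $w_k$, using $\binom{s+4}4\le(s+1)^4$.

At step $i$, the matrix $Q$ has at most $T$ columns, so
\[
\|y_i-B(u_i-r_i)\|\le2^{-P}\|Q^Tu_i\|_1\le4800\cdot2^{-P}\sqrt T .
\]
The coefficients in the first sum add up to at most $T^5$. Its error is therefore at most $\xi/2$.

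Now fix $j\in C(k)$ and write $h=h(j)$. For $i\in I_j$, we have $k-i+1\le2h$. The terms with this $j$ contribute an error of at most
\[
2^{-21}h^{-6}\sigma\sum_{i\in I_j}\sum_{a=0}^4\binom{k-j+4}{4-a}\binom{j-i}a
\le2^{-21}h^{-6}\sigma\cdot h(2h)^4=\frac{\xi}{4h}.
\]
The values of $h$ are distinct powers of $2$, so these errors sum to at most $\xi/2$. This completes the induction. The error bound for $x_k$ follows from \eqref{eq:duh} and $|G_k|\le k$.

Next, we count the products. By \eqref{eq:diff}, \eqref{eq:duh} and Lemma~\ref{lem:rank}, the vectors $u_k$ in one window lie within $4801\xi\le\sigma/4$ of a subspace of dimension $O(\Lambda)$. The columns of $Q$ span the same space as those $u_k$ that triggered a fine product in the current window. Lemma~\ref{lem:vol}, with $M\le T$ and $U=4800$, bounds their number by $O(\Lambda^2)$. There are at most $\sqrt T$ windows. A coarse product at step $k$ has $p$ or more bits only if $h(k)\ge2^{(p-21)/6}$, which holds for at most $2^{-(p-21)/6}T$ steps.

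Finally, the projections and the vectors $y_k$ cost $O(n\Lambda^2)$ per step. The vectors $m_{k,a}$ cost $O(n\sum_{k<T}h(k))=O(nT\log T)$ in total. The first sum in $w_k$ is maintained by five running sums, and the second has $O(\log T)$ terms.
\end{proof}

\section{Complexity of finding an $\epsilon$-optimal solution of \eqref{CRS}}
We apply Theorem~\ref{thm:sim} to
\[
B_\theta=\frac{A-\theta I}{2L},\qquad -L\le\theta\le\lambda_1 .
\]
We have $0\preceq B_\theta\preceq I$, and a $p$-bit product with $A$ supplies one with $B_\theta$.

\subsection{An Approximate Minimum Eigenpair}
Algorithm~\ref{alg:eig} shrinks an interval $[\theta,\theta+W]$ that contains $\lambda_1$.

\begin{algorithm}[ht]
\caption{Approximate minimum eigenpair}\label{alg:eig}
\begin{algorithmic}[1]
\State draw $g$ uniformly from the unit sphere; set $\alpha=\delta/\sqrt n$, $\theta=-L$, $W=2L$, $v=g$
\While{$W>\gamma$}
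\State set $\mu=W/(4L)$, $s=\sqrt\mu$ and $\beta=(1-s)/(1+s)$
\State let $T\ge2$ be the least integer for which $\phi=(1-s/2)^{T-1}$ satisfies $T\phi\le\alpha s/8$
\State run Algorithm~\ref{alg:sim} on $B_\theta,g,\beta,T$ with $\xi=\phi^2/T$
\State if $x_T\ne0$, set $\bar v=x_T/\|x_T\|$ and get a $\lceil\log(8/\mu)\rceil$-bit product $w$ of $B_\theta$ with $\bar v$
\State if $x_T\ne0$ and $\bar v^Tw\le11\mu/8$, set $v=\bar v$; otherwise set $\theta=\theta+W/4$
\State set $W=3W/4$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:eig}
With probability at least $1-\delta$ over $g$, the following holds for all admissible errors. Algorithm~\ref{alg:eig} returns $\theta$ and a unit vector $v$ with
\begin{equation}\label{eq:eig}
-L\le\theta\le\lambda_1\le v^TAv\le\theta+\gamma .
\end{equation}
Each call to Algorithm~\ref{alg:sim} has $0\preceq B_\theta\preceq I$ and $\Lambda=O(\ell)$. Over all calls, $\sum T=O(\sqrt\kappa\,\ell)$ and $\sum\sqrt T=O(\kappa^{1/4}\ell^{1/2})$.
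\end{lem}
\begin{proof}
Let $u$ be a unit eigenvector for $\lambda_1$. The density of $u^Tg$ is at most $\sqrt{n/(2\pi)}$, so $|u^Tg|\ge\alpha$ with probability at least $1-\delta$. On this event, we show that every round preserves the inequalities $-L\le\theta\le\lambda_1$ and $v^TAv\le\theta+W$, which hold initially.

If the test in Line 7 succeeds, then $\bar v^TB_\theta\bar v\le3\mu/2$. This means $\bar v^TAv\le\theta+3W/4$ for the new vector $v=\bar v$, as required. If it fails, then $\theta+W$ is unchanged by the round. It remains to show that the test succeeds whenever $\lambda_1\le\theta+W/4$.

In that case, $u$ is an eigenvector of $B_\theta$ with eigenvalue $t_1\le\mu/2$, and
\[
(1+s)\chi_{t_1}(1-s/2)=t_1-\tfrac34s^2+\tfrac14s^3\le0 .
\]
The roots are thus real and non-negative, and the larger is at least $1-s/2$. By \eqref{eq:roots}, $\|G_T(B_\theta)g\|\ge\alpha\phi$. For $t\in[\mu,1]$, the discriminant of $\chi_t$ is non-positive, because $4\beta/(1+\beta)^2=1-\mu$. Hence
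\[
|z_\pm|=\sqrt{\beta(1-t)}\le1-s\le(1-s/2)^2,\qquad |G_T(t)|\le T\phi^2 .
\]
Let $\Pi$ be the spectral projector of $B_\theta$ for $[\mu,1]$. Since $T^2\xi=T\phi^2\le\alpha s\phi/8$, Theorem~\ref{thm:sim} gives $\|\Pi x_T\|\le\alpha s\phi/4$ and $\|x_T\|\ge\alpha\phi/2$. Therefore $\bar v^TB_\theta\bar v\le\mu+\|\Pi\bar v\|^2\le5\mu/4$, and the test succeeds.

In each round, $1/(4\kappa)<\mu\le1/2$. Consequently $T=O(\ell/\sqrt\mu)$ and $\Lambda=O(\log T+sT)=O(\ell)$. The two sums are bounded by geometric series.
\end{proof}

\subsection{Surrogates for the Shifted Linear Systems}
Assume \eqref{eq:eig}, and define
\[
\lambda_0=\gamma+\max\{0,-\theta\},\qquad A_\lambda=A+\lambda I,\qquad x(\lambda)=-A_\lambda^{-1}b\quad(\lambda\ge\lambda_0).
\]
Then $A_\lambda\succeq\gamma I$ for $\lambda\ge\lambda_0$. A single further run of Algorithm~\ref{alg:sim} serves all these shifts.

\begin{lem}\label{lem:shift}
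After one call to Algorithm~\ref{alg:sim} with $T=O(\sqrt\kappa\log\kappa)$ and $\Lambda=O(\log\kappa)$, we can form, for any $\lambda\ge\lambda_0$, a vector $\hat x(\lambda)$ with
\begin{equation}\label{eq:res}
\|A_\lambda\hat x(\lambda)+b\|\le\frac\gamma2\|x(\lambda)\|
\qquad\text{and}\qquad
\frac12\|x(\lambda)\|\le\|\hat x(\lambda)\|\le\frac32\|x(\lambda)\| .
\end{equation}
Each such vector takes $O(nT)$ operations and no products.
\end{lem}
\begin{proof}
If $b=0$, take $\hat x(\lambda)=0$. Otherwise, let $T\ge2$ be the least integer with
\[
(T+1)\Big(1-\frac1{2\sqrt\kappa}\Big)^{T-1}\le\frac1{32\kappa^2}.
\]
Run Algorithm~\ref{alg:sim} on $B_\theta$ with $g=b/\|b\|$, $\beta=1$ and $\xi=1/(8\kappa T^3)$. Given $\lambda\ge\lambda_0$, put
\[
\mu=\frac{\lambda+\theta}{2L}\ge\frac1{2\kappa},\qquad
s=\sqrt{\frac\mu{1+\mu}}\ge\frac1{2\sqrt\kappa},\qquad
\zeta=1-s,\qquad c=\frac{\|b\|}{2L(1+\mu)} .
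\]
Since $A_\lambda=2L(B_\theta+\mu I)$, we have $\|A_\lambda\|\le2L(1+\mu)$ and $c\le\|x(\lambda)\|$. The recurrence for $G_k$ gives
\[
\sum_{k\ge1}\zeta^{k-1}G_k(t)=\frac1{1-(1-t)(2\zeta-\zeta^2)}=\frac{1+\mu}{t+\mu}\qquad(0\le t\le1).
\]
Thus $x(\lambda)=-c\sum_{k\ge1}\zeta^{k-1}G_k(B_\theta)g$. We set $\hat x(\lambda)=-c\sum_{k=1}^T\zeta^{k-1}x_k$. The term with $k=1$ is exact, so
\[
\|\hat x(\lambda)-x(\lambda)\|
\le c\zeta\Big(T^3\xi+\sum_{k>T}k\zeta^{k-2}\Big)
\le c\zeta\Big(\frac1{8\kappa}+\frac{(T+1)\zeta^{T-1}}{s^2}\Big)\le\frac{c\zeta}{4\kappa}.
\]
As $(1+\mu)\zeta=1/(1+s)\le1$, multiplying by $\|A_\lambda\|$ proves the residual bound. Together with $A_\lambda\succeq\gamma I$, it implies $\|\hat x(\lambda)-x(\lambda)\|\le\|x(\lambda)\|/2$, which gives the other inequalities.
\end{proof}

\subsection{Accuracy and Cost of the Method}
Call $\lambda\ge\lambda_0$ \emph{large} if $\rho\|\hat x(\lambda)\|\le\lambda$, and \emph{small} otherwise. After the computations in Lemmas~\ref{lem:eig} and~\ref{lem:shift}, we construct the output $\tilde x$ as follows.

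\textbf{Case 1: $\lambda_0$ is large.} Let $R_0=\max\{0,-\theta-\gamma\}/\rho$, and return $\tilde x=\hat x(\lambda_0)+\tau v$. Here $\tau=0$ if $\|\hat x(\lambda_0)\|\ge R_0$. Otherwise, $\tau$ is a root of $\|\hat x(\lambda_0)+\tau v\|=R_0$.

\textbf{Case 2: $\lambda_0$ is small.} Then $b\ne0$. Let $a=\sqrt{\rho\|b\|}$. By \eqref{eq:res} and $\gamma\le L$,
\[
(\lambda-2L)\|\hat x(\lambda)\|\le\|b\|\le(\lambda+2L)\|\hat x(\lambda)\| .
\]
Hence $\lambda_-=\max\{\lambda_0,a-2L\}$ is small and $\lambda_+=a+2L$ is large. Since $\lambda_0\le2L$, we have $0<\lambda_+-\lambda_-\le4L$. Bisect this interval, keeping its left end small and its right end large, until its length is at most $\gamma$. This takes $O(\log\kappa)$ steps and does not require monotonicity. If $\rho\|\hat x(\lambda_+)\|\ge\lambda_-$, return $\tilde x=\hat x(\lambda_+)$. Otherwise, return a point on the segment between $\hat x(\lambda_-)$ and $\hat x(\lambda_+)$ with $\rho\|\tilde x\|=\lambda_-$.

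\begin{thm}\label{thm:main}
Let $\kappa\ge2$, $\delta\in(0,1)$ and $\ell=\log(n\kappa/\delta)$. For every instance of \eqref{CRS} with $\|A\|\le L$, the following holds with probability at least $1-\delta$, simultaneously for all errors allowed by \eqref{eq:oracle}. The output satisfies
\begin{equation}\label{eq:main}
f(\tilde x)-f(x^*)\le\frac{26L\|x^*\|^2}{\kappa}.
\end{equation}
The method uses $O(\sqrt\kappa\,\ell)$ products, each with $O(\ell)$ bits, and $O(n\sqrt\kappa\,\ell^3)$ other operations. Apart from $O(\kappa^{1/4}\ell^{5/2})$ fine products, only $O(2^{-p/6}\sqrt\kappa\,\ell)$ products have $p$ or more bits, for every $p\ge1$. The sum of the precisions of all products is
\[
O(\sqrt\kappa\,\ell+\ell^6).
\]
All implied constants are absolute.
\end{thm}
\begin{proof}
We work on the event in Lemma~\ref{lem:eig}, and count the $O(\log\kappa)$ products in Line 6 of Algorithm~\ref{alg:eig} as fine. The operation and product counts follow by summing Theorem~\ref{thm:sim} over the calls in Lemmas~\ref{lem:eig} and~\ref{lem:shift}. Summing the tail bound over $p$ gives $O(\sqrt\kappa\,\ell)$ bits for the coarse products. The fine products take $O(\kappa^{1/4}\ell^{7/2})$ bits, and $2\kappa^{1/4}\ell^{7/2}\le\sqrt\kappa\,\ell+\ell^6$.

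We turn to \eqref{eq:main}. The optimality conditions \cite[Theorem 3.1]{CGT} state that $\lambda^*=\rho R$ satisfies $A_{\lambda^*}x^*=-b$ and $A_{\lambda^*}\succeq0$. They imply
\begin{equation}\label{eq:large}
\|x(\lambda)\|\le2R\quad\text{whenever $\lambda$ is large}.
\end{equation}
Indeed, if $\lambda\ge\lambda^*$, then $\|x(\lambda)\|=\|A_\lambda^{-1}A_{\lambda^*}x^*\|\le R$. Otherwise, $\|x(\lambda)\|\le2\|\hat x(\lambda)\|\le2\lambda/\rho\le2R$.

For $\lambda\ge\lambda_0$, write $\|z\|_\lambda^2=z^TA_\lambda z$ and $q_\lambda(z)=\frac12\|z\|_\lambda^2+b^Tz$. Convexity of $y\mapsto y^{3/2}$ gives $\frac\rho3(\|x\|^3-R^3)\le\frac\rho2\|x\|(\|x\|^2-R^2)$. Since $x(\lambda)$ minimizes $q_\lambda$, every $x$ satisfies
\begin{equation}\label{eq:gap}
\begin{split}
f(x)-f(x^*)&\le q_\lambda(x)-q_\lambda(x^*)+\tfrac12(\rho\|x\|-\lambda)(\|x\|^2-R^2)\\
&\le\tfrac12\|x-x(\lambda)\|_\lambda^2+\tfrac12\big|\rho\|x\|-\lambda\big|\,\big|\|x\|^2-R^2\big| .
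\end{split}
\end{equation}
We also have $\|x-x(\lambda)\|_\lambda\le\|A_\lambda x+b\|/\sqrt\gamma$.

In Case 1, \eqref{eq:eig} and $\lambda^*\ge-\lambda_1$ give $R_0\le R$. Moreover,
\[
\lambda_0-2\gamma\le\rho R_0\le\rho\|\tilde x\|\le\lambda_0 .
\]
By \eqref{eq:res} and \eqref{eq:large}, $\|\tilde x\|\le3R$ and $\|\hat x(\lambda_0)-x(\lambda_0)\|_{\lambda_0}\le\sqrt\gamma R$. If $\tau\ne0$, then $|\tau|\le2R$ and $\lambda_0=\gamma-\theta$, so $\|v\|_{\lambda_0}^2\le2\gamma$. In either event,
\[
\|\tilde x-x(\lambda_0)\|_{\lambda_0}\le(1+2\sqrt2)\sqrt\gamma R\le4\sqrt\gamma R .
\]
Now \eqref{eq:gap} bounds the error by $8\gamma R^2+8\gamma R^2$.

In Case 2, we have $\|x(\lambda_+)\|\le2R$ and
\[
\|x(\lambda_-)\|=\big\|\big(I+(\lambda_+-\lambda_-)A_{\lambda_-}^{-1}\big)x(\lambda_+)\big\|\le4R .
\]
Thus $\|\hat x(\lambda_+)\|\le3R$ and $\|\hat x(\lambda_-)\|\le6R$. By \eqref{eq:res},
\[
\|A_{\lambda_-}\hat x(\lambda_-)+b\|\le2\gamma R,\qquad
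\|A_{\lambda_-}\hat x(\lambda_+)+b\|\le\gamma R+3\gamma R .
\]
The point $\tilde x$ is a convex combination of $\hat x(\lambda_-)$ and $\hat x(\lambda_+)$, so $\|\tilde x\|\le6R$ and $\|A_{\lambda_-}\tilde x+b\|\le4\gamma R$. It also satisfies $0\le\rho\|\tilde x\|-\lambda_-\le\gamma$. With $\lambda=\lambda_-$, inequality \eqref{eq:gap} bounds the error by $(8+35/2)\gamma R^2\le26\gamma R^2$.
\end{proof}

\textbf{Remark:} The method does not need to know $R$. For an absolute error $\epsilon$, take $\kappa=\max\{2,26L\bar R^2/\epsilon\}$ with any $\bar R\ge R$. The optimality conditions show that $\bar R=L/\rho+\sqrt{\|b\|/\rho}$ is valid.

\section{Running time on dense problems}
Suppose now that $A$ is stored as an $n\times n$ array. We charge unit cost for arithmetic operations, square roots, comparisons, array accesses, and uniform or normal random numbers. We also charge unit cost for taking the integer part of a number of size $n^{O(1)}$. An ordinary product takes $\Theta(n^2)$ operations. We assume that $n$ is sufficiently large.

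For $1\le k\le n$, split the coordinates into $\lceil n/k\rceil$ blocks of length at most $k$. A \emph{$k$-pattern} is an integer vector supported in one block with $\ell_1$-norm at most $2k$. Within a block, a pattern has a $4k$-bit code, consisting of its signs and its absolute values in unary. Encoding and decoding take $O(k)$ operations, and each block has at most $16^k$ patterns. The next lemma is a version of the mailman algorithm \cite{LZ}.

\begin{lem}\label{lem:mail}
Let $1\le q=O(\log n)$ be an integer. A vector $z\in\mathbb Z^n$ with $\|z\|_1\le2^qn$ can be preprocessed in $O(qn)$ operations, so that any real linear combination of $m$ such vectors takes $O(mqn/\log n+n^{3/2})$ operations.
\end{lem}
\begin{proof}
Let $K=\lfloor\frac18\log n\rfloor$. Write $z=2^qz'+\sum_{i=0}^{q-1}2^iz^{(i)}$, where $z^{(i)}\in\{0,1\}^n$, $z'\in\mathbb Z^n$ and $\|z'\|_1\le2n$. Each $z^{(i)}$ is a sum of $\lceil n/K\rceil$ $K$-patterns. A block of $z'$ with $\ell_1$-norm $t$ is a sum of $\lceil t/K\rceil$ $K$-patterns. We can therefore store $z$ as a list of $O(qn/K)$ codes with coefficients. To form a linear combination, traverse the lists and accumulate one coefficient for each possible pattern. Then expand all patterns, which takes $O(n16^K)=O(n^{3/2})$ operations.
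\end{proof}

A second logarithmic factor is saved by rounding the input vector to patterns whose images are tabulated, in the spirit of \cite{Wil}. The resulting errors are nonlinear in the input, which Theorem~\ref{thm:main} allows.

\begin{lem}\label{lem:table}
Let $1\le k\le\log n$ and $1\le p=O(\log n)$ be integers. There is a randomized preprocessing of $A$ that takes $O((1+p/k)16^kn^2)$ operations and succeeds with probability at least $1-e^{-n}$. On success, a $p$-bit product with any vector takes $O(p^2n^2/(k\log n))$ operations.
\end{lem}
\begin{proof}
Let $q=p+6$ and $\eta=2^{-q}/\sqrt n$. For every nonzero $k$-pattern $c$, compute $a_c=Ac/(L\|c\|)$. Round its entries independently and without bias to neighboring multiples of $\eta$, obtaining $\tilde a_c$. Since $\|a_c\|\le1$, we have $\|\tilde a_c/\eta\|_1\le2^{q+1}n$. Preprocess these integer vectors by Lemma~\ref{lem:mail}. This takes $O((k+p)n)$ operations per pattern, as required.

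A \emph{selection} $S$ is a set of nonzero patterns with at most one from each block. There are at most $16^{2n}$ selections. Let $E_S$ have the columns $\tilde a_c-a_c$, $c\in S$. Its entries are independent and centered, and each ranges over an interval of length $\eta$. For unit vectors $y,z$, Hoeffding's inequality gives
\[
\Pr\big(y^TE_Sz>4\eta\sqrt n\big)\le e^{-32n}.
\]
The two unit spheres have $1/4$-nets of size at most $9^n$, and $\|E_S\|$ is at most twice the maximum of $y^TE_Sz$ over these nets. Except with probability $144^{2n}e^{-32n}\le e^{-n}$, we thus have
\begin{equation}\label{eq:round}
\|E_S\|\le2^{3-q}\quad\text{for every selection }S .
\end{equation}
The patterns in a selection are orthogonal. Hence, for $u=\sum_{c\in S}\alpha_cc/\|c\|$, the vector $L\sum_{c\in S}\alpha_c\tilde a_c$ is within $2^{3-q}L\|u\|$ of $Au$.

Given $v$, round $\sqrt k\,v_I/\|v_I\|$ to a nearest integer vector $c$ on each block $I$ with $v_I\ne0$. Then $\|c\|_1\le3k/2$, and $\|v_I\|c/\sqrt k$ is within $\|v_I\|/2$ of $v_I$. This produces a vector $u$ of the above form with $\|v-u\|\le\|v\|/2$. Perform this step $p+1$ times, each time on the current remainder. The resulting vectors have norms summing to at most $3\|v\|$, and the last remainder has norm at most $2^{-p-1}\|v\|$. Adding their approximate images gives $Av$ with error at most
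\[
(3\cdot2^{3-q}+2^{-p-1})L\|v\|\le2^{-p}L\|v\| .
\]
The output is a combination of $O(pn/k)$ preprocessed vectors, so Lemma~\ref{lem:mail} gives the stated cost.
\end{proof}

\begin{thm}\label{thm:dense}
Fix $c>0$, and let $2\le\kappa\le n^2$. With probability at least $1-n^{-c}$, a point with $f(\tilde x)-f(x^*)\le80LR^2/\kappa$ can be computed in
\[
O(n^2\sqrt\kappa/\log\kappa)\ \text{ operations if }\kappa\ge\log^{11}n,
\]
and in $O(n^2\sqrt\kappa\log\kappa)$ operations otherwise. Both bounds include preprocessing.
\end{thm}
\begin{proof}
Take $\delta=n^{-c}/2$, so that $\ell=O(\log n)$.

Suppose first that $\kappa\ge\log^{11}n$. Every coarse product has at most $21+6\log T=O(\log\kappa)$ bits. Apply Lemma~\ref{lem:table} for each of these precisions, with $k=\lfloor\frac1{16}\log\kappa\rfloor$. The preprocessing takes $O(n^2\kappa^{1/4}\log\kappa)$ operations and fails with probability at most $n^{-c}/2$. By the tail bound in Theorem~\ref{thm:main}, the squares of the coarse precisions sum to $O(\sqrt\kappa\log n)$. The coarse products therefore cost
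\[
O\Big(\sqrt\kappa\log n\cdot\frac{n^2}{\log\kappa\,\log n}\Big)=O\Big(\frac{n^2\sqrt\kappa}{\log\kappa}\Big).
\]
We compute the fine products in the ordinary way, at a cost of $O(n^2\kappa^{1/4}\log^{5/2}n)=O(n^2\kappa^{21/44})$. This term, the preprocessing and the remaining $O(n\sqrt\kappa\log^3n)$ operations are all within the claimed bound.

For smaller $\kappa$, it is enough to round the matrix once. Apply the rounding in the proof of Lemma~\ref{lem:table} to the coordinate vectors, with $q=\lceil\log\kappa\rceil+3$. Multiply the rounded matrix by $L$ and take its symmetric part $\tilde A$. By \eqref{eq:round}, $\|\tilde A-A\|\le\gamma$ except with probability $e^{-n}$. The columns of $2\tilde A/(L\eta)$ are then integer vectors with $\ell_1$-norm at most $2^{q+2}n$. By Lemma~\ref{lem:mail}, exact products with $A'=\tilde A+2\gamma I$ cost $O(n^2\log\kappa/\log n)$ after $O(n^2\log\kappa)$ preprocessing.

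Apply Theorem~\ref{thm:main} to $A'$ with the parameters $4L$ and $4\kappa$. This takes $O(n^2\sqrt\kappa\log\kappa)$ operations. Let $f'$ be the new objective and $x'$ a minimizer of it. Since $\gamma I\preceq A'-A\preceq3\gamma I$,
\[
f(x^*)+\tfrac\gamma2\|x'\|^2\le f'(x')\le f'(x^*)\le f(x^*)+\tfrac32\gamma R^2 .
\]
Thus $\|x'\|^2\le3R^2$, and $f(\tilde x)\le f'(\tilde x)\le f'(x')+78\gamma R^2\le f(x^*)+80\gamma R^2$.
\end{proof}

\section{Conclusion}
We showed that the optimal number of products for \eqref{CRS} can be attained with a constant number of correct bits per product on average, once $\kappa\ge\ell^{10}$. For dense matrices and $\kappa\ge\log^{11}n$, this lowers the running time by a factor $\log n\log\kappa$. The results are asymptotic. We have not optimized the constants or tested the method numerically, and it stores its iterates and assumes exact vector operations. We leave open the correct order of the additive term $\ell^6$, and the best exponent in the tail bound, which Theorem~\ref{thm:main} and Appendix A place between $1/6$ and $1/2$.

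\appendix
\section{Lower bounds on the precision}
We use the main theorem of \cite{SER} with $r=1$, in the following form. There are absolute constants $c_1>0$ and $C\ge2$ such that, for $\eta\in(0,1/2]$ and $n\ge\eta^{-C}$, there is a random symmetric $n\times n$ matrix $M$ with $\lambda_{\max}(M)=\|M\|\le6$ and the following property. Any randomized method using at most $c_1\eta^{-1/2}\log n$ exact products finds a unit vector $z$ with $z^TMz\ge(1-\eta/12)\|M\|$ with probability at most $1/4$.

The matrix in \cite{SER} is a normalized Gaussian orthogonal ensemble matrix plus a positive semidefinite rank-one term, conditioned on an event of probability at least $1/2$. The largest eigenvalue of that ensemble tends to $2$. By enlarging $C$, we may thus assume that $\|M\|\ge1$ with probability at least $0.99$.

\begin{thm}
Let $\kappa\ge2^{15}$ and $n\ge\kappa^C$. Suppose that a randomized method attains \eqref{eq:main} within a given budget with probability at least $1/2$, for every instance with $\|A\|\le L$ and all admissible errors.
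\begin{enumerate}
\item For every integer $0\le p\le\log\kappa-15$, the budget must allow $\Omega(2^{-p/2}\sqrt\kappa\log n)$ products with more than $p$ bits. In particular, it must allow $\Omega(\sqrt\kappa\log n)$ bits in total.
\item If the budget consists of $N$ products with $p$ bits each, then $Np=\Omega(\sqrt\kappa\log^2n)$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $b=0$ and $\nu=-\lambda_1>0$. Then $R=\nu/\rho$ and $f(x^*)=-\nu^3/(6\rho^2)$. Define $\nu(x)=\max\{0,-x^TAx/\|x\|^2\}$, with $\nu(0)=0$. Minimizing along the ray through $x$ gives $f(x)\ge-\nu(x)^3/(6\rho^2)$, and hence $f(x)-f(x^*)\ge(\nu-\nu(x))R^2/6$. Therefore \eqref{eq:main} implies
\begin{equation}\label{eq:ray}
\nu-\nu(\tilde x)\le156L/\kappa .
\end{equation}

For the first claim, let $\eta=2^{p+14}/\kappa$ and $A=-2^{-p}LM/6$. Every request for at most $p$ bits can be answered by zero, and we answer the others exactly. If $\|M\|\ge1$, then \eqref{eq:ray} gives
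\[
\nu(\tilde x)\ge(1-936\cdot2^p/\kappa)\nu\ge(1-\eta/12)\nu .
\]
So $\tilde x/\|\tilde x\|$ solves the problem of \cite{SER} with probability at least $0.49$, which proves the claim.

For the second claim, let $A=-Luu^T$ with $u$ uniform on the unit sphere. Answer a query $v$ by zero whenever $|u^Tv|\le2^{-p}\|v\|$, and exactly otherwise. Consider the run in which all answers are zero. Its queries and output are independent of $u$. By Markov's inequality, the actual run differs from it with probability at most $N4^p/n$. By \eqref{eq:ray}, success requires $\tilde x\ne0$ and $(u^T\tilde x)^2\ge\|\tilde x\|^2/2$. For the all-zero run, this has probability at most $2/n$. Hence $N4^p\ge n/4$.

It follows that $N\ge\sqrt n$ or $p\ge\frac14\log n-1$. In the first case, $N\ge\sqrt\kappa\,n^{1/4}=\Omega(\sqrt\kappa\log^2n)$. In the second, the result follows from $N=\Omega(\sqrt\kappa\log n)$, which is part of the first claim.
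\end{proof}

\end{document}
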